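\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\M}{\mathbb M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cO}{\mathcal O}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{On the Sharp Rate of Periodic Approximation in the\\ Infinite-Horizon Linear Sensor Scheduling Problem}
\author{Claude}
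\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast periodic sensor schedules approach the infinite-horizon average cost of a Kalman filter. The noise covariances are assumed positive definite, and some schedule is assumed to keep the error covariance bounded. It is proved that the best schedule of period at most $N$ is within $O(N^{-k})$ of the optimal cost for every $k$. This rate is sharp. For any prescribed sequence that decays faster than every power of $1/N$, there is a stable process, with 21 sensors and a fixed (large) state dimension, whose error exceeds that sequence for infinitely many $N$. It is also proved that the cost of an arbitrary schedule, when finite, is matched to within $O(1/N)$ by a schedule of period $N$, and that no bound of smaller order holds for all schedules.
\end{abstract}

\section{Introduction}

When a Kalman filter can read only one of several sensors at each step, the order of the readings determines its accuracy. Over an infinite horizon one would like to use a periodic order, which can be stored in a finite table. The question is how long the period must be.

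The relevant literature falls into three groups: (i) approximation theorems for periodic schedules; (ii) results on the existence and structure of optimal schedules; and (iii) rates of periodic approximation in ergodic optimization.

In the first group, Zhao, Zhang, Hu, Abate and Tomlin~\cite[Theorem 2]{Zhao} proved that the average cost of any schedule with bounded error covariance is a limit of costs of periodic schedules. Mo, Garone and Sinopoli~\cite{Mo} obtained this conclusion for all schedules of finite average cost. These two theorems are the closest to the present work. Neither states a rate, and the choice of the period is described as open in~\cite{Liu}. In the second group, the average cost optimality equation was studied in~\cite{Wu,Hmedi}. Optimal periodic schedules were found for independent processes with smart sensors in~\cite{Han}, and schedules given by mechanical words were found for a discounted scalar problem with observation prices in~\cite{Dance}. In the third group, Bressaud and Quas~\cite{BQ} showed that the minimal average of a Lipschitz function on a shift space is approached by periodic orbits faster than any power of the period. Morris~\cite{Morris} used their method for the joint spectral radius. Examples of slow convergence were given in~\cite{BQ,CM}.

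The results of the third group do not settle the scheduling problem. For the upper bound, the estimation cost need not be a bounded function of the schedule, let alone a Lipschitz one. For the lower bound, the examples of~\cite{BQ,CM} use an infinite-dimensional space of cost functions, whereas a scheduling problem has finitely many parameters. This paper overcomes both difficulties, under the assumptions of~\cite{Zhao}. Theorem~\ref{thm:any} gives the theorems of~\cite{Zhao,Mo} the rate $O(1/N)$, which is the best possible over all schedules. Theorem~\ref{thm:upper} shows that for the optimal cost the error is $O(N^{-k})$ for every $k$. Theorem~\ref{thm:lower} shows that no prescribed superpolynomial rate holds for all systems, even for stable systems of one fixed size.

Section~\ref{sec:prob} states the problem. Section~\ref{sec:ric} collects the estimates on the Riccati recursion that are needed later. The three theorems are proved in Section~\ref{sec:main}, and their scope is discussed in Section~\ref{sec:con}.

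\textbf{Notation:} The cone of positive semidefinite $n\times n$ matrices is $\cA$, with order $\preceq$. The Euclidean norm is $|\cdot|$ and the induced norm is $\|\cdot\|$. An indicator is written $\one[\cdot]$. A \emph{word} is a finite string of symbols, and it \emph{occurs} in a sequence if it is a block of consecutive terms. The letter $K$ denotes a finite constant that may change between uses.

\section{Problem Formulation}\label{sec:prob}

The process and the sensors $i\in\M=\{1,\dots,M\}$ are
\[
x(t+1)=Ax(t)+w(t),\qquad y_i(t)=C_ix(t)+v_i(t),\qquad x(t)\in\R^n .
\]
The noises are white and Gaussian, independent of each other and of $x(0)\sim\mathcal N(0,\phi)$. Their covariances are $\Phi^w\succ0$ and $\Phi^v_i\succ0$. Let $\lambda>0$ be the smallest eigenvalue of $\Phi^w$. Reading sensor $i$ updates the prediction error covariance by
\[
\rho_i(Q)=\Phi^w+AQA^T-AQC_i^T(C_iQC_i^T+\Phi_i^v)^{-1}C_iQA^T .
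\]
A schedule $\sigma=(\sigma(0),\sigma(1),\dots)$ produces the trajectory $\Sigma_0^\sigma(\phi)=\phi$, $\Sigma^\sigma_{t+1}(\phi)=\rho_{\sigma(t)}(\Sigma^\sigma_t(\phi))$. Its costs are
\[
J_N(\sigma;\phi)=\sum_{t=1}^N\tr\Sigma_t^\sigma(\phi),\qquad
\bar J_\infty(\sigma;\phi)=\limsup_{N\to\infty}\frac1NJ_N(\sigma;\phi).
\]
The schedule is \emph{feasible} if its trajectory is bounded. Neither feasibility nor the cost $\bar J_\infty(\sigma)$ of a feasible schedule depends on $\phi$ \cite[Lemma 2 and Corollary 1]{Zhao}. As in~\cite{Zhao}, the following is assumed throughout.

\begin{assumption}\label{ass}
A feasible schedule exists.
\end{assumption}

Let $\bar V^*$ be the infimum of $\bar J_\infty(\sigma)$ over the feasible schedules.

\begin{problem}
Find the rate of decay of
\[
\Delta(N)=\min\{\bar J_\infty(\sigma):\ \sigma\text{ is feasible and has a period at most }N\}-\bar V^* .
\]
\end{problem}

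\section{The Riccati Mapping and Its Relative Value Function}\label{sec:ric}

Each $\rho_i$ is monotone and concave on $\cA$ \cite[Lemma 1]{Zhao}, and $\rho_i(Q)\succeq\rho_i(0)=\Phi^w$. The next lemma is related to the forgetting estimates of~\cite{Vitus,Zhao,Mo}. It needs only a bound on the average of the reference trajectory.

\begin{lem}\label{lem:forget}
Let $P_s$ and $Q_s$, $0\le s\le t$, be trajectories driven by the same word, with $P_0\succeq\Phi^w$. If $\sum_{s=1}^t\tr P_s\le bt$, then
\[
Q_t\preceq\big(1+\lambda^{-1}e^{-\lambda t/b}\tr Q_0\big)P_t .
\]
\end{lem}
\begin{IEEEproof}
We have $Q_0\preceq(1+\epsilon_0)P_0$ with $\epsilon_0=\lambda^{-1}\tr Q_0$. Concavity gives $\rho_i((1+\epsilon)P)\preceq(1+\epsilon)\rho_i(P)-\epsilon\Phi^w$ for $\epsilon\ge0$. Also $\Phi^w\succeq(\lambda/\tr P_s)P_s$. By induction, $Q_s\preceq(1+\epsilon_s)P_s$ with $\epsilon_s=\epsilon_{s-1}(1-\lambda/\tr P_s)$. Finally, $\sum_{s=1}^t1/\tr P_s\ge t/b$ by the Cauchy--Schwarz inequality.
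\end{IEEEproof}

In particular, if a word $w$ of length $N$ satisfies $J_t(w;\Phi^w)\le bt$ for all $t\le N$, then
\begin{equation}\label{eq:sens}
J_N(w;\phi)\le J_N(w;\Phi^w)+K_b\tr\phi,\qquad K_b=\lambda^{-1}\sum_{t\ge1}bt\,e^{-\lambda t/b}.
\end{equation}

\begin{cor}\label{cor:track}
For each $\beta>0$ there are $K$, $m_0$ and $\eta\in(0,1)$ with the following property. Let $P_t,Q_t$ be driven by the same word, with $P_0,Q_0\succeq\Phi^w$, $\tr Q_0\le2\beta$ and $\tr P_t\le\beta$ throughout. Then $\|Q_t-P_t\|\le K\eta^t$, and $\tr Q_t\le2\beta$ for $t\ge m_0$.
\end{cor}
\begin{IEEEproof}
Lemma~\ref{lem:forget} with $b=\beta$ gives the last claim, and also $\tr Q_t\le\beta'=\beta(1+2\beta/\lambda)$ for all $t$. Now apply it with $b=\beta'$, once as stated and once with $P$ and $Q$ exchanged.
\end{IEEEproof}

Optimality equations like the next one are known~\cite{Wu,Hmedi}. We prove the form that is needed here. Write $V_N(\phi)=\min_\sigma J_N(\sigma;\phi)$.

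\begin{prop}\label{prop:acoe}
There is a $K$ such that $V_N(\phi)\ge N\bar V^*-K$ for all $N$ and $\phi$. Moreover, there are a feasible schedule $\sigma^*$ and a function $h:\cA\to\R$, Lipschitz on bounded subsets of $\{\phi\succeq\Phi^w\}$, such that $P_t=\Sigma_t^{\sigma^*}(\Phi^w)$ satisfies
\begin{equation}\label{eq:calib}
\tr P_{t+1}+h(P_{t+1})-h(P_t)=\bar V^*,\qquad t\ge0 .
\end{equation}
In particular, $\sigma^*$ is optimal.
\end{prop}
\begin{IEEEproof}
Put $a_N=V_N(\Phi^w)$. By monotonicity, any $N$ consecutive steps of a trajectory started at $\Phi^w$ cost at least $a_N$. Hence $D_N=N\bar V^*-a_N\ge0$.

We claim that $D=\sup_ND_N$ is finite. Otherwise there are arbitrarily large $N$ with $D_N=\max_{k\le N}D_k$, and $D_N\to\infty$ along them. For such an $N$, let $w$ attain $a_N$. Then
\[
J_t(w;\Phi^w)\le a_N-a_{N-t}\le t\bar V^*\quad(t\le N),\qquad
\tr\Sigma_N^w(\Phi^w)\le a_N-a_{N-1}\le\bar V^* .
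\]
If $N$ is large, Lemma~\ref{lem:forget} shows that $w$ maps $\{\tr\phi\le2\bar V^*\}$ into itself. Its periodic repetition is therefore feasible, and~\eqref{eq:sens} gives $N\bar V^*\le a_N+2\bar V^*K_{\bar V^*}$. This bounds $D_N$, a contradiction.

For every $N$, a word $w$ attaining $a_N$ now satisfies $J_t(w;\Phi^w)\le a_N-a_{N-t}\le t(\bar V^*+D)$. Using~\eqref{eq:sens} and $V_N(\phi)\ge a_{N-1}$, we obtain
\[
-\bar V^*-D\le V_N(\phi)-N\bar V^*\le K'\tr\phi,\qquad K'=K_{\bar V^*+D}.
\]
So $h=\liminf_N(V_N-N\bar V^*)$ obeys the same bounds. It is monotone and concave because each $V_N$ is. If $\phi\succeq\Phi^w$ and $\epsilon=\|\phi-\phi'\|/\lambda$, then $\phi'\preceq(1+\epsilon)\phi$. Thus $h(\phi')\le h(\phi)+\epsilon(h(\phi)-h(0))$, which gives the Lipschitz property.

A lower limit commutes with a finite minimum, so the dynamic programming recursion for $V_N$ yields
\[
\bar V^*+h(\phi)=\min_{i\in\M}\big[\tr\rho_i(\phi)+h(\rho_i(\phi))\big].
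\]
Starting at $\Phi^w$ and always choosing a minimizer defines $\sigma^*$ and gives~\eqref{eq:calib}. If $\tr P_{t+1}\ge\bar V^*$, then $h(P_{t+1})\le h(P_t)$. Otherwise $h(P_{t+1})\le K'\bar V^*$. Hence $h(P_t)$ is bounded, and by~\eqref{eq:calib} so is $P_t$.
\end{IEEEproof}

\section{Main Results}\label{sec:main}

The first two subsections prove the upper bounds. The remaining four construct systems for which the bound on $\Delta(N)$ is sharp.

\subsection{Approximation of an Arbitrary Finite Cost}

\begin{thm}\label{thm:any}
Let $\sigma$ be a schedule, feasible or not, with $c=\bar J_\infty(\sigma;\phi)<\infty$. There are $K$ and $N_0$ such that, for every $N\ge N_0$, some feasible schedule $\tilde\sigma$ of period $N$ satisfies $|\bar J_\infty(\tilde\sigma)-c|\le K/N$.
\end{thm}
\begin{IEEEproof}
\textbf{Step (i):} We find a feasible schedule whose averages $J_t/t$ have lower limit at most $c$ and upper limit at least $c$. If $\sigma$ is feasible, it serves. Suppose it is not. We claim that the costs of the feasible periodic schedules are then unbounded.

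Assume that they are at most $c'$, and let $\beta$ bound $\tr\Sigma_t^{\sigma^*}(\Phi^w)$. Take any word $w$, of length $t\ge1$, and put $L=J_t(w;\Phi^w)$. By Lemma~\ref{lem:forget}, $w$ maps $\{\tr Q\le2\beta\}$ into $\{\tr Q\le(1+2\beta/\lambda)L\}$. By the same lemma, an initial segment of $\sigma^*$ of length at most $K\log(2+L)$ maps the second set back into the first. Repeating the two words is feasible and costs at least $L$ per period. Thus $L\le c'(t+K\log(2+L))$, so $L\le bt$ with $b$ independent of $w$. By Lemma~\ref{lem:forget}, every word of some fixed length $t$ then maps each $Q$ to a matrix of trace at most $bt+\frac12\tr Q$. This makes every schedule feasible, a contradiction.

So some feasible $\sigma'$ costs more than $c$, while $c\ge\bar V^*$ by Proposition~\ref{prop:acoe}. Concatenate long initial segments of $\sigma^*$ and $\sigma'$ alternately. By Corollary~\ref{cor:track}, the result is feasible, and the cost of each segment changes by a bounded amount. If the lengths grow fast enough, this schedule has the required property.

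\textbf{Step (ii):} Let $P_t$ be the trajectory of that schedule from $\Phi^w$, and now let $\beta$ bound $\tr P_t$. The sums $L_s=\sum_{t=s+1}^{s+N}\tr P_t$ satisfy $\inf_sL_s\le cN\le\sup_sL_s$ and $|L_{s+1}-L_s|\le\beta$. Hence $|L_s-cN|\le\beta$ for some $s$. Let $\tilde\sigma$ repeat the $N$ symbols starting at time $s$. For $N\ge m_0$, Corollary~\ref{cor:track} shows that each period starts with trace at most $2\beta$ and costs $L_s+O(1)$, uniformly in $N$.
\end{IEEEproof}

\begin{example}
(Sharpness of Theorem~\ref{thm:any}) Let $A=\left[\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right]$, $\Phi^w=\phi=I$, $C_1=[1,\,0]$, $C_2=[0,\,0]$ and $\Phi_i^v=1$. A schedule that uses sensor 2 with frequency $\alpha$ costs $(5+\alpha)/2$. Let $\alpha\in(0,1)$ be irrational, with convergents $p_k/q_k$, and put $N=\lfloor q_{k+1}/2\rfloor$. We have $1/(2q_kq_{k+1})\le|\alpha-p_k/q_k|\le1/(q_kq_{k+1})$. Any other fraction with denominator at most $N$ is at least $2/(q_kq_{k+1})$ away from $p_k/q_k$. So every schedule of period at most $N$ misses the cost by at least $1/(12q_kN)$. Given $r(N)=o(1/N)$, the partial quotients can be chosen successively so that this exceeds $r(N)$ for every $k$.
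\end{example}

\subsection{Approximation of the Optimal Cost}

The following lemma and its counting argument are due to Bressaud and Quas~\cite{BQ}.

\begin{lem}\label{lem:BQ}
Let $\sigma$ be a sequence over a finite alphabet and let $\epsilon>0$. For all large $m$ there is a sequence of period at most $e^{\epsilon m}$ all of whose words of length $m+1$ occur in $\sigma$.
\end{lem}
\begin{IEEEproof}
Let $p(m)$ count the words of length $m$ in $\sigma$. By submultiplicativity, $p(m)^{1/m}$ tends to its infimum $\varrho$. Form a graph on these words, with an edge $u\to u'$ when $uu'$ occurs in $\sigma$. Put $g=\lfloor e\,p(m)\varrho^{-m}\rfloor+1=e^{o(m)}$.

Suppose there is no closed walk of length at most $2g$. Then a walk with $g$ vertices has no repeated vertex. It is also determined by its vertex set, since two vertices visited in opposite orders by two such walks would give a short closed walk. Therefore
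\[
\varrho^{gm}\le p(gm)\le\binom{p(m)}{g}\le\big(e\,p(m)/g\big)^g,
\]
contrary to the choice of $g$. A closed walk of length at most $2g$ gives the required sequence, with period at most $2gm$.
\end{IEEEproof}

\begin{thm}\label{thm:upper}
(Superpolynomial Approximation) Under Assumption~\ref{ass}, $\Delta(N)=O(N^{-k})$ for every $k>0$.
\end{thm}
\begin{IEEEproof}
Take $\sigma^*$, $P_t$ and $h$ from Proposition~\ref{prop:acoe}, with $\tr P_t\le\beta$. Take $K,m_0,\eta$ from Corollary~\ref{cor:track}. Let $m\ge m_0$, let $\tilde\sigma$ be a schedule all of whose words of length $m+1$ occur in $\sigma^*$, and put $Q_t=\Sigma_t^{\tilde\sigma}(\Phi^w)$.

Monotonicity gives $\tr Q_t\le\beta$ for $t\le m$. By Corollary~\ref{cor:track}, $\tr Q_t\le2\beta$ implies $\tr Q_{t+m}\le2\beta$. So $\tr Q_t\le 2\beta$ for all $t$, and $\tilde\sigma$ is feasible.

For $t\ge m$, choose $s$ such that $\tilde\sigma$ on $[t-m,t]$ equals $\sigma^*$ on $[s-m,s]$. Both $\|Q_t-P_s\|$ and $\|Q_{t+1}-P_{s+1}\|$ are at most $K\eta^m$. Since $h$ is Lipschitz, \eqref{eq:calib} gives
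\[
\tr Q_{t+1}+h(Q_{t+1})-h(Q_t)\le\bar V^*+K'\eta^m,
\]
with $K'$ independent of $m$ and $t$. Averaging yields $\bar J_\infty(\tilde\sigma)\le\bar V^*+K'\eta^m$.

Now set $\epsilon=k^{-1}\log(1/\eta)$ and $m=\lfloor\epsilon^{-1}\log N\rfloor$. For large $N$, Lemma~\ref{lem:BQ} provides such a $\tilde\sigma$ with period at most $N$, and $\eta^m\le\eta^{-1}N^{-k}$.
\end{IEEEproof}

\subsection{Polynomial Models and Their Realization}

We now introduce a finite-dimensional family of auxiliary costs, each of which is exactly the cost of a scheduling problem.

Let $\Gamma=\{1,\dots,20\}$, and let $\alpha$ range over the $231$ monomials of degree at most two in variables $(v_b)_{b\in\Gamma}$. Let $\Omega$ be the real vector space with coordinates $\omega_0$, $\omega_1$ and $\omega_{a,\alpha}$, $a\in\Gamma$. Consider the complex space whose coordinates are indexed by the triples $(k,\nu,b)$, where $k\in\{1,3,6,7\}$, $b\in\Gamma$, and $\nu\in\Omega$ is an integer vector of $\ell^1$ norm at most two. For $0<\theta\le10^{-3}$ and $\omega\in\Omega$, let $\Lambda$ be the diagonal matrix with entries $\theta^ke^{\mathrm i\nu\cdot\omega}$. Let $e_b$ be the indicator vector of the triples ending in $b$, and let $e_0=0$. A two-sided sequence $\sigma$ over $\{0\}\cup\Gamma$ has the state
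\[
\xi(t)=\sum_{s\ge1}\Lambda^se_{\sigma(t-s)},\qquad\text{so that}\qquad\xi(t+1)=\Lambda\big(\xi(t)+e_{\sigma(t)}\big).
\]

Let $\cF$ be the space of families $F=(F_a)_{a\in\Gamma}$ of real polynomials of degree at most three in $(\operatorname{Re}\xi,\operatorname{Im}\xi)$, and set $F_0=0$. A \emph{model} is a triple $(\theta,\omega,F)$. Its stage cost at time $t$ is $F_{\sigma(t)}(\xi(t))$. For periodic $\sigma$, let $H(\sigma)$ be the mean stage cost. Let $H^*$ be the infimum of $H$, and put
\[
\delta(N;\theta,\omega,F)=\min\{H(\sigma):\ \sigma\text{ has a period at most }N\}-H^* .
\]

\begin{lem}\label{lem:real}
(Realization) There is an absolute constant $n_0$ such that every model has a scheduling problem with $n=n_0$, $M=21$, a matrix $A$ of spectral radius $1/2$, and $\Delta(N)=\kappa'\,\delta(N;\theta,\omega,F)$ for all $N$ and some $\kappa'>0$.
\end{lem}
\begin{IEEEproof}
Regard $\xi$ as a real vector and let $g=(1,\epsilon\xi,\epsilon^2\xi^{\otimes2},\epsilon^3\xi^{\otimes3})\in\R^D$. With $g_0=(1,0,\dots,0)^T$, the symbol $a$ updates $g$ to $g_0+B_ag$. Here $B_a$ is block lower triangular, its diagonal blocks are $0,\Lambda,\Lambda^{\otimes2},\Lambda^{\otimes3}$, and its other blocks are $O(\epsilon)$. Fix $\epsilon>0$ so that $\|B_a\|\le1/5$. Since the first entry of $g$ is $1$, there are symmetric matrices $\Xi_a$ with $F_a(\xi)=g^T\Xi_ag$. For small $\kappa>0$,
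\[
\Pi_a=\begin{bmatrix}\frac12I&2B_a\\2B_a^T&\frac12(I+B_a^TB_a)+\kappa\Xi_a\end{bmatrix}
\quad\text{satisfies}\quad0\prec\Pi_a\prec I .
\]
On $\R^D\times\R^D\times\R$, with sensors indexed by $a\in\{0\}\cup\Gamma$, define
\[
A=\begin{bmatrix}0&0&0\\I&0&0\\0&g_0^T&\frac12\end{bmatrix},\quad
\Phi^w=\operatorname{diag}\{I,\tfrac12I,1\},\quad C_a=[I_{2D},\,0],\quad\Phi_a^v=(\Pi_a^{-1}-I)^{-1}.
\]

Start from $\phi=I$ and $\xi(0)=0$. We claim that the prediction error $(z_1,z_2,z_3)$ at time $t$ has the following form: $(z_1,z_2)$ has covariance $I$, and $z_3=2(g(t)-g_0)^Tz_2+z_\perp$ with $z_\perp$ independent of $(z_1,z_2)$. This holds at $t=0$. Reading sensor $a$ replaces $(z_1,z_2)$ by an error $(z_1^+,z_2^+)$ of covariance $\Pi_a$ and leaves $z_\perp$ unchanged. The next prediction error is
\[
\big(w_1,\ z_1^++w_2,\ g(t)^Tz_2^++\tfrac12z_\perp+w_3\big).
\]
Its first two blocks have covariance $I$. Their covariances with the third are $0$ and $2B_ag(t)=2(g(t+1)-g_0)$. This proves the claim.

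Let $p(t)$ be the variance of $z_3$ and let $q(t)=|g(t)-g_0|^2$. Then $|g(t)|^2=1+q(t)$, and $z_\perp$ has variance $p(t)-4q(t)$. Hence
\[
p(t+1)=\tfrac14p(t)+\tfrac32+\kappa F_{\sigma(t)}(\xi(t))+\tfrac12\big(q(t+1)-q(t)\big).
\]
Averaging gives $\bar J_\infty(\sigma)=2D+2+\frac43\kappa H(\sigma)$ for periodic $\sigma$. All schedules are feasible because $A$ is stable. By Theorem~\ref{thm:upper}, $\bar V^*$ is the infimum of the periodic costs. So the lemma holds with $n_0=2D+1$ and $\kappa'=\frac43\kappa$.
\end{IEEEproof}

A \emph{cycle} is a periodic sequence $\sigma$ together with one of its periods $N$. Its \emph{excess} is $N(H(\sigma)-H^*)\ge0$. A nonempty word defines a cycle by repetition.

\begin{rem}\label{rem:small}
By Lemma~\ref{lem:real} and Theorem~\ref{thm:upper}, $N\delta(N;\theta,\omega,F)\to0$. So every model has cycles of arbitrarily small excess. Consequently, if all cycles of excess below some $c>0$ lie in a set $\cX$, then $H^*$ is the infimum of $H$ over the periodic sequences in $\cX$.
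\end{rem}

\subsection{Stability of Cycles with Small Excess}

Let $\cY$ be a set of two-sided sequences. A \emph{$\cY$-word} is a word occurring in some member of $\cY$. A model is \emph{confined to $\cY$} if, for every $R$, there is a $c_R>0$ such that in each cycle of excess below $c_R$ all words of length $R$ are $\cY$-words. The next lemma is a form of the upper semicontinuity of the Aubry set, an idea from Aubry--Mather theory; see~\cite{CLT} for this set in ergodic optimization.

\begin{lem}\label{lem:lock}
Let $(\theta,\omega,F)$ be confined to $\cY$. Suppose there is a set $\cZ$ such that
\begin{enumerate}
\item each member of $\cY$ differs from a member of $\cZ$ in at most one position;
\item any two $\cZ$-words occur in a common cycle of excess zero.
\end{enumerate}
Then for every $R$ there are $c>0$ and an open neighborhood $\cU$ of $(\omega,F)$ with the following property. For every model $(\theta,\omega',F')$ with $(\omega',F')\in\cU$, all words of length $R$ in a cycle of excess below $c$ are $\cY$-words.
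\end{lem}
\begin{IEEEproof}
Stage costs are continuous in $(\omega,F)$, uniformly over sequences, so $H^*$ is continuous. If two sequences agree on $[t-l,t]$, their stage costs at $t$ differ by at most $K2^{-l}$. Here $K$ is fixed on a neighborhood of $(\omega,F)$. For an interval $I$, let $E_I(\sigma)$ be the sum over $I$ of the stage cost minus $H^*$. Comparing with the cycle defined by $\sigma|_I$ shows that $E_I(\sigma)\ge-2K$.

Suppose the lemma fails. Then there are models converging to the given one, and cycles $(\sigma_k,N_k)$ whose excesses in these models tend to zero, all showing the same non-$\cY$-word $w$ on $[0,R)$. We may assume that $\sigma_k\to\sigma$ pointwise. Also $N_k\to\infty$, since otherwise $w$ would occur in a cycle of excess zero for the limit model. Apply the bound $-2K$ to the complement of $I$ in a period of $\sigma_k$ and let $k\to\infty$. In the limit model this gives
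\begin{equation}\label{eq:EI}
E_I(\sigma)\le2K\quad\text{for every interval }I.
\end{equation}

\textbf{Step (i):} For each $j$, only finitely many positions of $\sigma$ start a non-$\cY$-word of length $j$. Otherwise there are infinitely many on one half-line. Choose $l$ with $2K2^{-l}\le c_j/2$, and a word of length $l$ that occurs infinitely often on this half-line. We can find arbitrarily many times $t_1<t_2<\dots$, each immediately preceded by this word, such that each $[t_i,t_{i+1})$ has length at least $l$ and contains a non-$\cY$-word of length $j$. The cycle defined by $\sigma|_{[t_i,t_{i+1})}$ has excess at least $c_j$ and agrees with $\sigma$ on $[t_i-l,t_{i+1})$. So $E_{[t_i,t_{i+1})}(\sigma)\ge c_j/2$. Summing over $i$ contradicts~\eqref{eq:EI}.

\textbf{Step (ii):} Choose $l$ with $8K2^{-l}<c_R$. By the first hypothesis, a $\cY$-word of length $2l+1$ contains a $\cZ$-word of length $l$. By Step (i), there are times $t_1\le0$ and $t_2\ge R+l$ that are immediately preceded in $\sigma$ by $\cZ$-words $y_1$ and $y_2$ of length $l$. For large $k$, a period of $\sigma_k$ is $pq_k$, where $p=\sigma|_{[t_1,t_2)}$ ends with $y_2$ and $q_k$ ends with $y_1$. By the second hypothesis, after passing to a multiple of the period, there is a cycle $zz'$ of excess zero in which $z$ ends with $y_1$ and $z'$ ends with $y_2$.

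Form the cycles $pz$ and $q_kz'$. Each of the four words $p,q_k,z,z'$ is preceded by the same $l$ symbols as before, so its cost changes by at most $2K2^{-l}$. In the $k$th model, the excess of $q_kz'$ is nonnegative, while those of $pq_k$ and $zz'$ tend to zero. Hence the excess of $pz$ in the limit model is at most $8K2^{-l}<c_R$. But $pz$ contains $w$, which contradicts confinement.
\end{IEEEproof}

\subsection{A Quadratic Cost That Enforces a Binary Counter}

The source of slow convergence is a cost that forces a period of order $2^m$ with a penalty that is only exponentially small in $m$.

\begin{lem}\label{lem:count}
Let $0<\tau\le10^{-3}$. For $\mathbf a\in\Gamma^\Z$, put $v_b(k)=\sum_{j\ge1}\tau^j\one[\mathbf a(k-j)=b]$. For each $m\ge2$ there are polynomials $(Q_a)_{a\in\Gamma}$ of degree at most two, with coefficients bounded independently of $m$, and a sequence $\mathbf a_m$ of least period $m2^m$, with the following property. For periodic $\mathbf a$, the sum of $Q_{\mathbf a(k)}(v(k))$ over any period is zero if $\mathbf a$ is a shift of $\mathbf a_m$, and is at least $\tau^{4m}/(32m)$ otherwise.
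\end{lem}
\begin{IEEEproof}
Take six vertices $(p,q)$, with $p\in\{0,1\}$ and $q\in\{0,1,\star\}$. The carry at a vertex is $c=q$ if $q\ne\star$, and $c=1$ if $q=\star$. For each digit $x\in\{0,1\}$, with $x=p$ required when $q=\star$, draw one edge from $(p,q)$ to $(p,cx)$ and one to $(1-p,\star)$. These edges have \emph{parity} $p$, \emph{input} $x$ and \emph{output} $x+c\bmod2$. They are \emph{initial} if $q=\star$. There are $20$ edges, which we identify with $\Gamma$. Number the vertices $1,\dots,6$, and write $\mathrm{src}(b)$ and $\mathrm{tgt}(b)$ for the endpoints of $b$. With $\epsilon=\tau^{4m}/32$, define
\begin{align*}
y_a&=\tau^{-1}\sum_b\big(\mathrm{tgt}(b)-\tau\,\mathrm{src}(b)\big)v_b-\mathrm{src}(a),\\
z_p&=\sum_{b\text{ of parity }p}(1+\mathrm{out}(b))v_b-\tau^m\sum_{b\text{ of parity }1-p}(1+\mathrm{in}(b))v_b,\\
Q_a&=y_a^2+\one[a\text{ is initial}]\big(z_{p(a)}^2-\epsilon\big)+\epsilon/m,
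\end{align*}
where $p(a)$ is the parity of $a$.

Call $k$ a \emph{mismatch} if $\mathrm{tgt}(\mathbf a(k-1))\ne\mathrm{src}(\mathbf a(k))$, and let $\nu$ be the number of mismatches in the period. At time $k$,
\[
y_{\mathbf a(k)}=\sum_{j\ge0}\tau^j\big(\mathrm{tgt}(\mathbf a(k-j-1))-\mathrm{src}(\mathbf a(k-j))\big),
\]
so $y_{\mathbf a(k)}^2\ge1/4$ at a mismatch. If the parity is constant, every initial edge sits at a mismatch, and the sum is at least $\epsilon/m$.

Otherwise split $\mathbf a$ into \emph{blocks}, the maximal runs of constant parity. Let block $i$ have parity $p_i$, start at $k_i$ and have length $l_i$. Put $\zeta_i=z_{p_i}(v(k_i))$. Except at mismatches, an edge is initial exactly when it starts a block. Since $|z_p|\le3\tau$, the sum is at least
\begin{equation}\label{eq:count}
\frac\nu8+\sum_i\Big(\zeta_i^2+\epsilon\,\frac{l_i-m}m\Big).
\end{equation}
Let $O_i=\sum_{j=1}^{l_i}\tau^j\big(1+\mathrm{out}(\mathbf a(k_{i+1}-j))\big)$, and define $I_i$ in the same way from the inputs. Both lie in $[\tau,3\tau]$, and
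\begin{equation}\label{eq:zeta}
\zeta_{i+2}-\tau^{l_i+l_{i+1}}\zeta_i=\tau^{l_{i+1}}O_i-\tau^mI_{i+1}.
\end{equation}
Call $i$ \emph{faulty} if $l_{i+1}<m$, or if $l_i=l_{i+1}=m$ and the outputs of block $i$ differ from the inputs of block $i+1$. In both cases the right side of~\eqref{eq:zeta} has modulus at least $\tau^{2m}/2$, so $\zeta_i^2+\zeta_{i+2}^2\ge4\epsilon$. If there are $f$ faulty indices, then $\sum_i\zeta_i^2\ge2\epsilon f$, and at most $f$ blocks are shorter than $m$. So~\eqref{eq:count} is at least
\[
\nu/8+\epsilon f+(\epsilon/m)\,\#\{i:l_i>m\}.
\]

This is at least $\epsilon/m$ unless $\mathbf a$ is a path in the graph, all blocks have length $m$, and each block takes the previous output as its input. On such a path a block adds one modulo $2^m$ to its input, least significant digit first, and its parity is that of its input. These conditions describe exactly the shifts of one sequence $\mathbf a_m$, of least period $m2^m$. Along $\mathbf a_m$ all $y_{\mathbf a(k)}$ vanish, and all $\zeta_i$ vanish by~\eqref{eq:zeta} and periodicity. So its sum is zero.
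\end{IEEEproof}

\subsection{Sharpness of the Superpolynomial Rate}

One counter slows the convergence at one value of $N$. To reach infinitely many values, we arrange that each counter leaves a sparse set of free positions, on which the original family of models reappears. The nested patterns resemble Toeplitz sequences, and the repeated perturbation of rational angles follows the spirit of Anosov and Katok~\cite{AK}.

Call a position $t$ \emph{occupied} if $\sigma(t)\ne0$. For a kernel $k(s)$, write
\[
[k]_b(t)=\sum_{s\ge1}k(s)\one[\sigma(t-s)=b],\qquad[k]=\sum_{b\in\Gamma}[k]_b .
\]
With $\chi(s)=(1+\cos s\omega_0)/2$, define
\begin{gather*}
U=[\theta^{6s}\chi(s)],\qquad v_b=[\theta^{7s}\chi(s)]_b,\qquad G_{a,\alpha}=[\theta^{7s}\chi(s)\sin s\omega_{a,\alpha}],\\
W_a=\sum_\alpha G_{a,\alpha}\,\alpha(v),\qquad S=\sum_{b\in\Gamma}b\,[\theta^{7s}(1-\chi(s))\sin s\omega_1]_b,\\
F_a^*=[\theta^s\sin^2s\omega_0]+[\theta^{3s}(1-\chi(s))]+U+S+W_a .
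\end{gather*}
By Euler's formula, each bracket is a real linear form in $\xi$ whose coefficients do not depend on $\theta$ or $\omega$. Thus $F^*$ is one fixed element of $\cF$. Since $0\le v_b\le1$ and $231\theta\le1/2$, along every sequence
\begin{equation}\label{eq:dom}
U+W_a\ge U/2\ge0 .
\end{equation}

\begin{prop}\label{prop:stage}
Let $0<\theta\le10^{-3}$, and let $\cO\subset\Omega\times\cF$ be an open set that meets $\Omega\times\{F^*\}$. There is a $\gamma\ge1$ such that for every $m\ge2$ one can find an open set $\cU\subset\cO$, an integer $\ell\ge1$, a number $c>0$ and a homeomorphism $T$ of $\Omega\times\cF$ with the following properties:
\begin{enumerate}
\item $\delta(2^m;\theta,z)>2^{-\gamma m}$ for all $z\in\cU$;
\item $\delta(N;\theta,z)\ge\min\{c/N,\ \delta(N;\theta^\ell,Tz)/\ell\}$ for all $z\in\cU$ and all $N$;
\item $T(\cU)$ meets $\Omega\times\{F^*\}$.
\end{enumerate}
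\end{prop}
\begin{IEEEproof}
The proof has four steps. (i) We force the occupied positions onto a lattice. (ii) We place the counter on this lattice. (iii) We select one free position in each period of the counter. (iv) We identify the cost on the free positions as a new model.

\textbf{Step (i):} Let $d$ be a large power of two, and put
\[
u=\theta^{3d},\qquad\mu=2\sum_{k\text{ odd}}u^k,\qquad\mu'=\sum_{j\ge1}u^{4j},\qquad H_0=\frac{\mu'-\mu}{2d}.
\]
Sums over odd $k$ run over positive $k$. Note that $u\le\mu-\mu'\le3u$. For large $d$, the set $\cO$ contains a point $(\omega,F^*-\mu)$ in which $\omega_0$ is an odd multiple of $\pi/d$ and all other angles are multiples of $2\pi/d$. Here $\mu$ is subtracted from each $F_a^*$, $a\in\Gamma$. The angle $\omega_0$ stays fixed in Steps (i)--(iii). Thus $\chi(kd)$ is $1$ for even $k$ and $0$ for odd $k$.

Let $\cX_0$ consist of the shifts of those sequences in which every odd multiple of $d$ is occupied and every occupied position is a multiple of $d$. Call the odd multiples \emph{hosts} and the occupied even multiples \emph{guests}. If all multiples are occupied, either labeling may be used. On $\cX_0$ the first term of $F^*$ vanishes at occupied positions. The second term couples only hosts with guests, and contributes $\mu$ per guest in total. At each host $U=\mu'$. So, over a period $N$ divisible by $2d$,
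\begin{equation}\label{eq:X0}
N(H(\sigma)-H_0)=\sum_{\text{hosts}}(W+S)+\sum_{\text{guests}}(U+W+S),
\end{equation}
where $W$ at time $t$ means $W_{\sigma(t)}$. This holds whatever the angles other than $\omega_0$ are. Every period of a member of $\cX_0$ is a multiple of $d$, so~\eqref{eq:X0} always applies to twice the period. At the present angles, $W=S=0$ in~\eqref{eq:X0}.

We claim that every cycle outside $\cX_0$ satisfies
\begin{equation}\label{eq:gap}
N(H(\sigma)-H_0)\ge u^4/2 .
\end{equation}
This is clear if no position is occupied. In general, the sines in $S$ and $G_{a,\alpha}$ vanish when $d\mid s$. The contributions of the other $s$ to $S+W_a$ are dominated by their contributions to the second and third terms of $F^*$. Hence $F_a^*\ge[\Psi]$, where
\[
\Psi(s)=\theta^s\sin^2s\omega_0\ \ (d\nmid s),\qquad\Psi(kd)=u^k\ \ (k\text{ odd}),\qquad\Psi(kd)=u^{2k}\ \ (k\text{ even}).
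\]
Let $E$ be the left side of~\eqref{eq:gap} computed with the cost $[\Psi]-\mu$ at occupied positions. It suffices to show that $E\ge u^4/2$.

First suppose that all occupied positions lie in $d\Z$, after a shift. Let $o_i=\one[\sigma(id)\ne0]$, $\bar o_i=1-o_i$ and $n_k=\sum_i\bar o_i\bar o_{i+k}$, where $i$ runs modulo $N/d$. Direct substitution gives
\[
E=\sum_{k\text{ odd}}u^kn_k+\frac12\sum_{j\ge1}u^{4j}\sum_i\big(o_io_{i+2j}+o_{i+1}o_{i+2j+1}-1\big).
\]
The last parenthesis is at least $-(\bar o_i+\bar o_{i+2j})(\bar o_{i+1}+\bar o_{i+2j+1})$. The sum of this bound over $i$ is $-(2n_1+n_{2j-1}+n_{2j+1})$. When $j=1$ and $o_i=\dots=o_{i+3}=1$, the bound has slack one. Let $n'$ count these $i$. The negative terms multiply $n_1$ by at most $2u^4$, and $n_k$ by at most $u^{2k-2}$ for $k\ge3$. Therefore
\begin{equation}\label{eq:lattice}
E\ge\frac12\sum_{k\text{ odd}}u^kn_k+\frac12u^4n'\ge0 .
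\end{equation}
Outside $\cX_0$ there are vacant indices $i$ of both parities, so two successive vacant indices are an odd distance apart. Then $n_1\ge1$, $n_3\ge1$ or $n'\ge1$, and $E\ge u^4/2$.

Now suppose that some gaps between successive occupied positions are not multiples of $d$. Replace each such gap $g$ by $2d$. The new cycle has a value $E'\ge0$ by~\eqref{eq:lattice}. In it, the pairs separated by a given replaced gap contribute at most $\sum_{k\ge2}(k-1)\Psi(kd)\le3u^3$. Since $\Psi\ge0$,
\[
E\ge E'+\sum_g\big(\Psi(g)+|H_0|(g-2d)-3u^3\big).
\]
If $g>2d$, the summand is at least $u/(2d)-3u^3$. If $g<2d$, then $|\sin g\omega_0|\ge\sin(\pi/d)\ge2/d$, because $d$ is a power of two. The summand is then at least $4\theta^{2d}/d^2-3u-3u^3$. For large $d$ both bounds exceed $u^4$. This proves~\eqref{eq:gap}. The integer $d$ is now fixed.

Let $\cY_0$ and $\cZ_0$ be the members of $\cX_0$ with at most one guest and with no guest, respectively. Two guests at distance $s$ give $U\ge\theta^{6s}$ at the later one. So~\eqref{eq:X0} and~\eqref{eq:gap} show that $H^*=H_0$, that the model is confined to $\cY_0$, and that all cycles in $\cZ_0$ have excess zero. Lemma~\ref{lem:lock} applies.

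If all words of length $6d$ in a sequence are $\cY_0$-words, then its gaps equal $d$ or $2d$, and the gaps $d$ come in isolated pairs. Such a sequence lies in $\cX_0$. We obtain $c_0>0$ and an open neighborhood $\cU_0\subset\cO$ of our point on which all cycles of excess below $c_0$ lie in $\cX_0$. Nothing so far depends on $m$.

\textbf{Step (ii):} Put $\tau=\theta^{14d}$. At a host, the forms $v_b$ are those of Lemma~\ref{lem:count} for the sequence of host symbols, and
\[
G_{a,\alpha}=\sum_{j\ge1}\tau^j\sin(2dj\,\omega_{a,\alpha}).
\]
This function of $\omega_{a,\alpha}$ has a simple zero at the present angle. The coefficients of $Q_a$ are bounded in $m$. So, for some $\kappa>0$ independent of $m$, we can move the angles $\omega_{a,\alpha}$ within $\cU_0$ until $G_{a,\alpha}$ equals $\kappa$ times the coefficient of $\alpha$ in $Q_a$. Then $W_a=\kappa Q_a(v)$ at every host. By~\eqref{eq:dom} and~\eqref{eq:X0}, on $\cX_0$,
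\begin{equation}\label{eq:X0b}
N(H(\sigma)-H_0)\ge\kappa\sum_{\text{hosts}}Q_{\sigma(t)}(v)+\frac12\sum_{\text{guests}}U,
\end{equation}
with equality if there is no guest.

Let $\hat\sigma$ carry $\mathbf a_m$ on the odd multiples of $d$ and have no guest. Its least period is $\ell=2dm2^m$. By Lemma~\ref{lem:count} and Remark~\ref{rem:small}, $H^*=H(\hat\sigma)=H_0$. A cycle of period at most $2^m$ either lies outside $\cX_0$ or has a host sequence that is not a shift of $\mathbf a_m$. Therefore, at the present point,
\[
\delta(2^m)\ge2^{-m}\min\Big\{c_0,\ \frac{\kappa\tau^{4m}}{64m}\Big\}>2^{-\gamma m}
\]
for a $\gamma\ge1$ independent of $m$. By continuity, property 1) holds on a neighborhood.

Let $\cX_1$ consist of the shifts of $\hat\sigma$ with any guests added, and let $\cY_1$ consist of those with at most one guest. By~\eqref{eq:X0b} and the property of $\cU_0$, the model is confined to $\cY_1$. Apply Lemma~\ref{lem:lock} with $\cZ$ the set of shifts of $\hat\sigma$, and with $R=3\ell$. A $\cY_1$-word of this length determines its hosts and their phase modulo $\ell$. So a sequence all of whose words of length $3\ell$ are $\cY_1$-words lies in $\cX_1$. We obtain $c_1>0$ and an open neighborhood $\cU_1\subset\cU_0$ on which property 1) holds and all cycles of excess below $c_1$ lie in $\cX_1$.

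\textbf{Step (iii):} Increase $\omega_1$ by $\psi/d$, where $\psi>0$ is small, and put $s_k=\theta^{7dk}\sin k\psi$. Adding a guest with symbol $a$ to $\hat\sigma$ at $t\in2d\Z$ increases the total of $S$ by $f(t)+a\bar s$, independently of the other guests. Here
\[
f(t)=\sum_{k\text{ odd}}s_k\,\hat\sigma(t-kd),\qquad\bar s=\sum_{k\text{ odd}}s_k .
\]
As $\psi\to0$, $f(t)/\psi$ tends to $\sum_{k\text{ odd}}k\theta^{7dk}\hat\sigma(t-kd)$. These limits are distinct for distinct $t\in2d\Z$ modulo $\ell$. Indeed, the pasts are distinct, and the first differing term dominates the rest because $19\sum_{j\ge1}(1+2j)\tau^j<1$. So for small $\psi$ the minimum of $f$ is attained on a single class modulo $\ell$. Shift $\hat\sigma$ so that this class is $\ell\Z$, and define
\[
F_a^\circ=F_a^*-\mu-f(0)-a\bar s,\qquad a\in\Gamma .
\]
Let $\omega^\circ$ be the present angles. For small $\psi$, $(\omega^\circ,F^\circ)\in\cU_1$. In this model, for $\hat\sigma$ with guests added and a period $N$ divisible by $\ell$,
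\[
N\big(H(\sigma)-H(\hat\sigma)\big)=\sum_{\text{guests}}\big(U+W+f(t)-f(0)\big)\ge\sum_{\text{guests}}\big(U/2+f(t)-f(0)\big).
\]
By Remark~\ref{rem:small}, $H^*=H(\hat\sigma)$.

Let $\cX_2$ consist of the sequences obtained by adding guests to $\hat\sigma$ on $\ell\Z$ only, together with their shifts. Apply the last inequality to $\ell$ times the period of a cycle. With the property of $\cU_1$, it shows that the model is confined to the members of $\cX_2$ with at most one guest. Apply Lemma~\ref{lem:lock} as in Step (ii). We obtain $c>0$ and an open neighborhood $\cU\subset\cU_1$ of $(\omega^\circ,F^\circ)$ on which all cycles of excess below $c$ lie in $\cX_2$.

\textbf{Step (iv):} For arbitrary $(\omega,F)$, let $\hat\xi(t)$ be the state of $\hat\sigma$, and define
\begin{equation}\label{eq:ren}
(\cR_\omega F)_a(\xi)=F_a(\hat\xi(0)+\xi)+\sum_{t\ge1}\Big[F_{\hat\sigma(t)}\big(\hat\xi(t)+\Lambda^t(\xi+e_a)\big)-F_{\hat\sigma(t)}\big(\hat\xi(t)+\Lambda^t\xi\big)\Big].
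\end{equation}
The series converges geometrically, so $\cR_\omega$ is a linear map of $\cF$ that depends continuously on $\omega$. The map $\cR_\omega-\mathrm{id}$ lowers the maximal degree and annihilates constants. Hence it is nilpotent, and $T(\omega,F)=(\ell\omega,\cR_\omega F)$ is a homeomorphism.

Given a periodic sequence $\sigma'$ over $\{0\}\cup\Gamma$, let $\sigma$ equal $\sigma'(k)$ at $k\ell$ and $\hat\sigma$ elsewhere. Let $\xi'$ be the state of $\sigma'$ for $(\theta^\ell,\ell\omega)$, whose matrix is $\Lambda^\ell$. Then $\xi(k\ell)=\hat\xi(0)+\xi'(k)$. At a host $t$, the stage costs of $\sigma$ and $\hat\sigma$ differ by
\[
\sum_{k:\,k\ell<t}\Big[F_{\hat\sigma(t)}\big(\hat\xi(t)+\Lambda^{t-k\ell}(\xi'(k)+e_{\sigma'(k)})\big)-F_{\hat\sigma(t)}\big(\hat\xi(t)+\Lambda^{t-k\ell}\xi'(k)\big)\Big].
\]
This sum telescopes because $\xi'(k+1)=\Lambda^\ell(\xi'(k)+e_{\sigma'(k)})$. Grouping the terms by $k$ and averaging gives
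\[
H(\sigma)=H(\hat\sigma)+H'(\sigma')/\ell,
\]
where $H'$ is the mean cost in the model $(\theta^\ell,T(\omega,F))$.

On $\cU$, Remark~\ref{rem:small} now gives $H^*=H(\hat\sigma)+(H')^*/\ell$. Any period of $\sigma$ is also a period of $\sigma'$. A sequence outside $\cX_2$ with period at most $N$ has $H-H^*\ge c/N$. These three facts prove property 2).

For property 3), evaluate~\eqref{eq:ren} at $(\omega^\circ,F^\circ)$. The kernels of the linear forms $v_b$ and $G_{a,\alpha}$ vanish at odd multiples of $d$. So these forms vanish on $\hat\xi(0)$, and on $\Lambda^te_{a'}$ for every host $t\ge1$ and every $a'\in\Gamma$. Thus $\cR_{\omega^\circ}$ fixes the family $(W_a)$. It also fixes constants. The remaining terms of $F^*$ are linear, and each gains a constant. The first term and $U$ gain zero. The second term gains $\mu/2$ from the past hosts and $\mu/2$ from the future ones. The term $S$ gains $f(0)+a\bar s$. These gains cancel the constants in $F^\circ$, so $\cR_{\omega^\circ}F^\circ=F^*$.
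\end{IEEEproof}

We can now show that Theorem~\ref{thm:upper} cannot be improved.

\begin{thm}\label{thm:lower}
(Sharpness) There is an integer $n_0$ with the following property. Let $r(N)>0$ satisfy $N^kr(N)\to0$ for every $k$. Then there is a scheduling problem with state dimension $n_0$, $21$ sensors, positive definite noise covariances and a stable matrix $A$, such that
\[
\Delta(N)>r(N)\quad\text{for infinitely many }N.
\]
In particular, no periodic schedule is optimal for this problem.
\end{thm}
\begin{IEEEproof}
Put $\theta_0=10^{-3}$. We construct open sets $\cO_j\subset\Omega\times\cF$, homeomorphisms $T_j$, and numbers $0<\theta_j\le\theta_0$ and $b_j>0$, such that $T_j(\cO_j)$ meets $\Omega\times\{F^*\}$ and
\begin{equation}\label{eq:ind}
\delta(N;\theta_0,z)\ge b_j\min\{1/N,\ \delta(N;\theta_j,T_jz)\}\qquad(z\in\cO_j,\ N\ge1).
\end{equation}
Start with $\cO_0=\Omega\times\cF$, $T_0=\mathrm{id}$ and $b_0=1$.

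Given stage $j$, choose a bounded open set $\cO'$ whose closure lies in $\cO_j$ and whose image under $T_j$ still meets $\Omega\times\{F^*\}$. Apply Proposition~\ref{prop:stage} to $\theta_j$ and $T_j(\cO')$. Since $\gamma$ does not depend on $m$, we can take $m\ge j+2$ so large that $N_j=2^m$ satisfies $b_jN_j^{-\gamma}>N_jr(N_j)$. Set
\[
\cO_{j+1}=T_j^{-1}(\cU),\qquad T_{j+1}=T\circ T_j,\qquad\theta_{j+1}=\theta_j^\ell,\qquad b_{j+1}=b_j\min\{c,1/\ell\}.
\]
Properties 2) and 3) carry the induction forward. Property 1) and~\eqref{eq:ind} give $\delta(N_j;\theta_0,z)>N_jr(N_j)$ on $\cO_{j+1}$.

Each $\cO_{j+1}$ is nonempty and has compact closure in $\cO_j$, so some $z$ lies in all of these sets. Realize the model $(\theta_0,z)$ by Lemma~\ref{lem:real}. Then $\Delta(N_j)>\kappa'N_jr(N_j)>r(N_j)$ for all large $j$. An optimal periodic schedule would make $\Delta(N)$ vanish for all large $N$, so none exists.
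\end{IEEEproof}

\section{Discussion and Conclusions}\label{sec:con}

With positive definite noise covariances and one feasible schedule, the approximation theorem of~\cite{Zhao} holds at two sharp rates. An arbitrary finite cost is approached at the rate $1/N$ (Theorem~\ref{thm:any}). The optimal cost is approached faster than every power of $1/N$ (Theorem~\ref{thm:upper}), so for a fixed system an accuracy $\epsilon$ needs only a period $\epsilon^{-o(1)}$. No prescribed superpolynomial rate holds for all systems, even among stable systems of one fixed size (Theorem~\ref{thm:lower}). This excludes exponential and stretched exponential bounds, and even $N^{-\log\log N}$.

The constants in Theorem~\ref{thm:upper} depend on the system and on $k$, and the proof does not compute them. The dimension $n_0$ in Theorem~\ref{thm:lower} is very large, and the system is obtained by a limiting process. The theorem therefore leaves room for faster rates in low dimensions or for typical data. Singular process noise is not covered, since Lemma~\ref{lem:forget} requires $\lambda>0$.

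\end{document}
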